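# Competing with the Best Token-Level Teacher Selection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a student is distilled from several teachers, a different teacher may be the right one at every token. Wei et al. (2026) propose to follow the teacher most compatible with the student, and analyze this choice at a single prefix. We study the global problem, in which one student must serve all prefixes.

For any fixed number of teachers and any bounded $d$-dimensional student features, we give a polynomial-time on-policy algorithm that competes with the best linear head, where that head is charged only against its best teacher at each prefix. With two teachers, the sequence-level loss after $n$ rollouts is $O(d^2)\cdot\mathrm{OPT}+\tilde O(d^2/n)$, with logarithmic dependence on the horizon and none on the vocabulary size. The algorithm replaces the linear head by a nonlinear decoder. This is necessary: for any method that trains only the head, the problem is NP-hard even when $\mathrm{OPT}=0$.

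As a consequence, a student can surpass all its teachers without rewards or domain labels. If one unknown teacher is right at each prefix and the others' errors are slightly unpredictable, the student recovers the golden policy, even when every teacher succeeds with exponentially small probability. We also obtain a reward guarantee that trades off teacher competence against compatibility token by token.

## 1 Introduction

On-policy distillation (OPD) trains a language model on its own rollouts, with a teacher supplying a next-token distribution at each prefix. With several specialized teachers, the supervising teacher can change within a response. The hope is that the student assembles a policy that none of its teachers has.

Wei et al. (2026) argue that the choice should depend on compatibility: a teacher is useful where the student can represent its behavior. They route each token to the teacher nearest the current student. For log-linear models at one fixed prefix, with whitened features, they show that better alignment gives a larger initial gradient and a better coverage bound. Their analysis sets aside the interaction between prefixes, and they leave the trade-off between competence and learnability open.

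That interaction is the main difficulty. Which teacher a student can match at one prefix depends on which teachers it follows elsewhere. There are exponentially many combinations, and the teacher nearest the current student need not be nearest the best one. We therefore ask: *if some token-level selection of teachers is compatible with the student, can we efficiently learn as if we knew one?*

Our contributions are as follows.

- We answer yes for every fixed number of teachers, up to an approximation factor polynomial in the feature dimension (Theorem 1). Features and teacher logits need only be bounded.
- We give a condition under which the algorithm recovers a golden policy without rewards (Theorem 2). Under the same condition, Hellinger and entropy routing can have exponentially small reward at every temperature.
- We bound the student's reward by a single quantity that combines competence and compatibility (Theorem 3).
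- For arbitrary finite student classes, we give an inefficient algorithm whose approximation factor is linear in the number of teachers (Theorem 4). We also prove several limits on improving these results (Proposition 1).

Related work and the sources of our techniques are discussed in Appendix A.

## 2 Preliminaries

### 2.1 Multi-Teacher On-Policy Distillation

A prompt $x\sim\mathcal D$ is followed by a response $y\in\mathcal V^H$, with prefixes $s_t=(x,y_{<t})$. A policy $\pi$ induces a law $P_\pi$ on $(x,y)$. Its performance for a reward $R\in[0,1]$ is $J(\pi)=\mathbb E_{P_\pi}R(x,y)$.

There are $C$ teachers $\pi_{T_1},\dots,\pi_{T_C}$. A *router* $\rho$ maps prefixes to $[C]$ and defines the *routed teacher* $\pi_\rho(\cdot|s)=\pi_{T_{\rho(s)}}(\cdot|s)$. Teacher $i$ may carry a cost $c_i(s)\ge0$ at prefix $s$. Costs will express competence in Section 4.3, and can be taken to be zero on a first reading.

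In each of $n$ rounds, the learner samples one rollout from its current student. It observes the teachers' distributions and costs at the prefixes of that rollout. It finally outputs a student $\hat\pi$, which must run without teachers or costs.

### 2.2 The Routing Objective

Let $\mathrm{Hel}(p,q)^2=\frac12\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$, and fix a metric $\mathrm{dist}\ge\mathrm{Hel}$ on next-token distributions. The mismatch of $\pi$ with its best teacher at $s$ is given by

$$\Delta(\pi,s)^2=\min_{i\in[C]}\Big\{\mathrm{dist}\big(\pi(\cdot|s),\pi_{T_i}(\cdot|s)\big)^2+c_i(s)\Big\}.\tag{1}$$

Writing $a\wedge b=\min(a,b)$, define

$$L(\pi;\mu)=\mathbb E_{P_\mu}\Big[1\wedge\sum_{t=1}^H\Delta(\pi,s_t)^2\Big],\qquad L(\pi)=L(\pi;\pi).$$

A small loss means that the student reproduces a routed teacher on whole responses. If $\rho$ attains the minimum in (1), Lemma 1 in Appendix B gives

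$$|J(\pi)-J(\pi_\rho)|\le \mathrm{TV}(P_\pi,P_{\pi_\rho})\le 11\sqrt{L(\pi)}.\tag{2}$$

Our benchmark for a student class $\Pi$ is

$$\mathrm{OPT}=\inf_{\pi\in\Pi}\ \sup_\rho\ L(\pi;\pi_\rho).$$

The comparator uses its best teacher at every prefix. The supremum only determines which prefixes are visited, and Proposition 1(d) shows that the comparator's own rollouts cannot replace it. If some routed teacher with zero costs belongs to $\Pi$, then $\mathrm{OPT}=0$, however far each individual teacher is from $\Pi$.

### 2.3 Log-Linear Students

Fix a reference token $v_0$ and put $\mathcal V'=\mathcal V\setminus\{v_0\}$. The *logits* of a distribution $p$ are $(\log(p(v)/p(v_0)))_{v\in\mathcal V'}$. The log-linear student $\pi_\theta$ has logits

$$u_\theta(s)_v=\langle\theta,\phi(s,v)\rangle,\qquad \theta\in\mathbb R^d,\quad\|\theta\|_2\le1,\quad\|\phi(s,v)\|_2\le B,$$

where $B\ge1$. The teachers have arbitrary logits $a_i(s)\in[-B,B]^{\mathcal V'}$.

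Except in Section 4.4, $\Pi$ is this class and $\mathrm{dist}$ is the distance between logits in the sup norm, written $\|\cdot\|$. This choice is allowed because Hoeffding's lemma gives $\mathrm{Hel}^2\le\frac12\mathrm{KL}\le\frac14\|u-a\|^2$.

## 3 Token-Level Teacher Selection by Lifting

Suppose that $\theta$ matches one of two teachers at $s$. Whichever teacher it is,

$$\big(u_\theta(s)_v-a_1(s)_v\big)\big(u_\theta(s)_{v'}-a_2(s)_{v'}\big)=0\quad\text{for all }v,v'.$$

These equations are linear in the monomials of $\theta$, and they commit to neither teacher. Three obstacles remain. Solving them for $\theta$ is NP-hard. The deployed student must choose a whole logit vector, consistent with one teacher, without seeing any teacher. Finally, the equations hold only approximately and may fail badly on some rollouts.

Our algorithm never solves for $\theta$. It records which polynomials appear to be small at $\theta$, and decodes logits from that record separately at each prefix.

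**State.** Let $D=2^{C-1}$ and $N=\binom{d+D}{D}$. Identify a polynomial $p(\theta)$ of degree at most $D$ with its coefficient vector in $\mathbb R^N$. The algorithm stores a positive definite matrix $Q$, initially $N\cdot I$. We write $Q(p)=p^\top Qp$ and regard it as a tentative upper bound on $p(\theta)^2$.

Let $h_0=(Hn)^{-1/2}$, $h=B/\lceil B/h_0\rceil$, and $G=h\mathbb Z\cap[-B,B]$.

**Plausible patterns.** A *pattern* is a vector $w\in G^T$, where $T\subseteq\mathcal V'$ and $|T|\le C$. A *test* for $w$ is a product $q(u)$ of at most $D$ factors of the form

$$\frac{u_v-b}{w_v-b},\qquad v\in T,\quad b\in G\setminus\{w_v\}.$$

The empty product is allowed. At prefix $s$, a test gives the polynomial $q_s(\theta)=q(u_\theta(s))$. The pattern is *plausible at $s$* if $Q(q_s)\ge4^{-D}$ for all its tests.

**The student $\pi_Q$.** At prefix $s$, each pattern $w\in G^S$ with $|S|\le C-1$ generates a candidate $z\in G^{\mathcal V'}$. Set $z_S=w$. For $v\notin S$, let $z_v$ be the least grid value that extends $w$ to a plausible pattern on $S\cup\{v\}$, or $0$ if there is none. The student's logits are the candidate minimizing

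$$e(z)=\max_{|T|\le C}\ \min_{w\in G^T\text{ plausible}}\|z_T-w\|.$$

An empty minimum is $+\infty$, and ties are broken in a fixed order. These logits depend only on $Q$ and $\phi(s,\cdot)$.

**Training.** Each round has four steps.

1. Sample a rollout from $\pi_Q$. Let $\rho$ attain the minimum in (1) for $\pi_Q$. Let $\nu$ be the first $t$ with $\pi_\rho(y_{\le t}|x)/\pi_Q(y_{\le t}|x)\notin[\frac14,4]$, or $H$ if there is none.

2. Round the teachers' logits to the nearest grid vectors $\bar a_i$, and let $\bar\Delta$ be (1) computed with these. Put $r_t=\bar\Delta(\pi_Q,s_t)$. Select one position $t\le\nu$, each with probability $r_t^2/\max(1,\sum_{j\le\nu}r_j^2)$. With the remaining probability, end the round.

3. Write $s=s_t$, $r=r_t$, and $A=\{\bar a_i(s):c_i(s)\le r^2/2\}$. Search for a plausible pattern $w\in G^T$ with $\|w-b_T\|\ge r/5$ for all $b\in A$. If there is none, **inflate**: set $Q\leftarrow2Q$ and end the round.

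4. Otherwise, **cut**. List $A$ as $b_1,\dots,b_k$ so that the distances $g_i=\|w-(b_i)_T\|$ are nondecreasing, and let $v_i\in T$ attain $g_i$. Form the test
$$q(u)=\prod_{i=1}^k\left(\frac{u_{v_i}-b_{i,v_i}}{w_{v_i}-b_{i,v_i}}\right)^{m_i},\qquad m_1=1,\quad m_i=2^{i-2}\ \ (i\ge2),\tag{3}$$
which has degree at most $D$. With $p=q_s$, and $\alpha$ the power of two in $(Q(p)/2,\,Q(p)]$, set
$$Q^{-1}\leftarrow Q^{-1}+pp^\top/\alpha.$$

The output $\hat\pi$ is the student used in a uniformly random round.

## 4 Theoretical Analysis

### 4.1 Competing with the Best Routing

**Theorem 1 (Polynomial-time guarantee, abridged).** *For every fixed $C$, training and evaluating $\hat\pi$ take time polynomial in $d,|\mathcal V|,B,H,n$, and*

$$\mathbb E\,L(\hat\pi)\le\varepsilon_n:=K_C\,N\left(\mathrm{OPT}+\frac{\log(2dBHn)}{n}\right),$$

*where $K_C$ depends only on $C$. For two teachers, $N=O(d^2)$.*

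The full version in Appendix B.4 also reduces $N$ to $\binom{d+C}{C}$ when some head has zero mismatch.

**Proof sketch.** If $Q$ is a valid bound for some head, then whenever the student is far from all teachers, some plausible pattern is also far from them. Step 3 therefore fails only when $Q$ is too small.

A cut at least doubles $\det Q^{-1}$, which can happen only $\tilde O(N)$ times, plus $N$ times per inflation. The exponents in (3) make $|q|$ of order at most $\delta/r$ within distance $\delta$ of any teacher in $A$. A comparator with mismatch $\delta$ thus pays for $O(\delta^2/r^2)$ inflations. Selecting positions in proportion to $r^2$ cancels the denominator, so no factor of $H$ appears.

### 4.2 Surpassing Every Teacher without Rewards

Theorem 1 reproduces some routed teacher. The next condition ensures that it is the right one.

**Assumption 1 (One reliable teacher per prefix).** Costs are zero. Prompts have the form $x=(x^\circ,\xi)$, and the student's features do not depend on $\xi$. There are a golden head $\theta^\star$, a router $\rho^\star$, and numbers $\eta\ge0$ and $\sigma,\gamma\in(0,1]$ such that:

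1. On every rollout, $\sum_t\|u_{\theta^\star}(s_t)-a_{\rho^\star(s_t)}(s_t)\|^2\le\eta^2$.
2. For every $x^\circ$, every $y_{<t}$ and every vector $z$,
$$\Pr_\xi\big[\|z-a_i(s_t)\|>\sigma\text{ for all }i\ne\rho^\star(s_t)\ \big|\ x^\circ\big]\ge\gamma.$$

The second condition says that the unreliable teachers depend slightly on something that the student's features ignore. It holds with $\gamma=1/2$ if one logit of each carries independent uniform noise of width $4C\sigma$. Those teachers may share an arbitrary bias, outnumber the reliable teacher, and be more confident than it. The algorithm knows none of $\rho^\star,\eta,\sigma,\gamma$.

**Theorem 2 (Recovery of the golden policy).** *Under Assumption 1, $\mathrm{OPT}\le\eta^2$ and*

$$\mathbb E\,\mathrm{TV}(P_{\hat\pi},P_{\pi_{\theta^\star}})\le16\sqrt{\frac{\varepsilon_n+\eta^2}{\gamma\sigma^2}}.$$

The bound is informative when $N\eta^2\ll\gamma\sigma^2$. For two teachers and $\eta=0$, distance $\varepsilon$ requires $\tilde O(d^2/(\gamma\sigma^2\varepsilon^2))$ rollouts. The student then also inherits the golden policy's diversity: for every reward, their pass@$k$ values differ by at most $k\varepsilon$ in expectation.

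**Proof sketch.** The student is near some teacher at each token, although it sees none of them. It cannot dependably stay near an unpredictable teacher, so it must be near the reliable one. See Appendix C.1.

**Comparison with score-based routing.** Take $\mathcal V=\{0,1\}$, $v_0=0$, $d=1$, and $\phi(s,1)=b+2$ with $b\ge8$. Only the all-ones response is rewarded. Teacher 1 has logit $b$ at odd positions, and teacher 2 has logit $b$ at even positions. Elsewhere each has logit $-\xi$, where $\xi$ is a fair bit.

Assumption 1 holds with $\eta=0$, $\sigma=1/3$ and $\gamma=1/2$. Each teacher has reward at most $2^{-\lfloor H/2\rfloor}$, while our student approaches the golden reward, which is at least $1-He^{-b}$.

In contrast, OPD gradient flow from $\theta=0$ with the Hellinger router of Wei et al. has reward at most $(3/4)^H$, at all times and all temperatures. The same holds for entropy routing if $-\xi$ is replaced by $-(b+1+\xi)$. Appendix C.2 proves both claims.

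### 4.3 Trading Off Competence and Compatibility

Let a *critic* be any function $f$ from prefixes to $[0,1]$ that equals $R$ on complete responses. Charge each teacher the value it loses in one step:

$$c_i(s)=\Big(f(s)-\mathbb E_{v\sim\pi_{T_i}(\cdot|s)}f(sv)\Big)_+.\tag{4}$$

**Theorem 3 (Reward guarantee).** *With the costs (4),*

$$\mathbb E\,J(\hat\pi)\ge\mathbb E_x f(x)-35\sqrt{\varepsilon_n}.$$

Here $\mathrm{OPT}$ accumulates, at each token, the smallest value over teachers of *squared mismatch plus competence gap*. This quantifies, through an upper bound, the trade-off that Wei et al. ask about.

Let $V^\pi(s)$ be the expected reward of continuing from $s$ with $\pi$. The critic $f=\max_iV^{\pi_{T_i}}$ can be estimated from teacher continuations, and its benchmark is the best teacher for each prompt. If $f=\max_\rho V^{\pi_\rho}$ is available, the benchmark is the reward of the best token-level router. In both cases, some teacher has zero cost at every prefix.

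**Proof sketch.** Telescope $f$ along the routed teacher and apply (2). See Appendix C.3.

### 4.4 General Student Classes

If computation is unrestricted, neither linearity nor bounded logits are needed, and mismatch can be measured in Hellinger distance.

**Theorem 4 (General classes).** *For any finite $\Pi$ and any metric $\mathrm{dist}\ge\mathrm{Hel}$, there is an on-policy algorithm with*

$$\mathbb E\,L(\hat\pi)\le O(C)\left(\mathrm{OPT}+\frac{\log|\Pi|}{n}\right).$$

**Proof sketch.** Maintain exponential weights on $\Pi$. At each prefix, predict the center of the smallest ball holding weight $1/(C+1)$. If this center is far from all teachers, so is a $1/(C+1)$ fraction of the weight. See Appendix D.

### 4.5 Limits of Teacher Selection

**Proposition 1.** *The following hold for log-linear students with $|\mathcal V|=2$ and zero costs.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm outputs a head $\theta$ with $\mathbb E L(\pi_\theta)\le1/10$ on all instances with $C=2$ and $\mathrm{OPT}=0$.*

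*(b) Suppose $C=2$ and some routed teacher belongs to $\Pi$ and has reward at least $0.99$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always finds an efficiently samplable policy of expected reward at least $0.01$, even given $R$.*

*(c) Under the local pseudorandom generator assumption stated in Appendix E, for every integer $a\ge1$ there is a constant $C$ such that no polynomial-time algorithm achieves $\mathbb E L(\hat\pi)\le1/10$ from $d^a$ rollouts on all instances with $\mathrm{OPT}=0$, $H=1$ and $B=O(\sqrt d)$.*

*(d) For every algorithm with $n+1\le2^d/6$, there is an instance with $C=2$, $H=d+1$ and $B=d^{3/2}$ on which $\min_\theta L(\pi_\theta)\le de^{-d}$ but $\mathbb E L(\hat\pi)\ge1/4$.*

Part (a) applies to every efficient routing score that is used to train the linear head. Part (b) shows that reward guarantees need something beyond compatibility, such as Assumption 1 or a critic. Part (c) shows that the exponent of $d$ must grow with $C$.

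## 5 Conclusion

For a fixed number of teachers, the best token-level selection can be competed with in polynomial time, provided the student may use a nonlinear decoder on its features. This gives sequence-level conditions under which a student surpasses all its teachers.

The algorithm establishes tractability and is not practical as written, since its decoder enumerates patterns. It also needs the teachers' full logits. We do not know whether the factor $d^2$ is necessary for efficient algorithms, or whether degree polynomial in $C$ suffices when $\mathrm{OPT}>0$. An efficient guarantee for Hellinger mismatch is also open.

## Appendix A. Related Work

**Multi-teacher distillation.** Wei et al. (2026) is the closest work and supplies our setting. Xu et al. (2026) propose further token-level routing scores. Di et al. (2026) prove regret bounds for learning arithmetic and geometric aggregates of teachers. Their target is fixed by the teachers and their prompt distributions, whereas our target must be discovered together with the student.

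**Imitation of one teacher.** Foster et al. (2024), Rohatgi et al. (2025) and Liu et al. (2026) give sequence-level guarantees for a single teacher. Liu et al. use clipped cumulative losses, their increments, and truncated likelihood ratios. Our Lemma 1 is a stopping-time version of that approach. For $C=1$, their Hellinger guarantee is stronger than Theorem 4. Sriraman et al. (2026) recover a clean expert from noisy on-policy feedback.

**Imitation of several experts.** Cheng et al. (2020) introduced the baseline $\max_iV^{\pi_{T_i}}$, and Hussing et al. (2024) compete with max-following policies using a regression oracle. The telescoping in Theorem 3 is standard in that literature. The new ingredient is the efficient bound on the combined mismatch and cost.

**Ambiguous labels.** Raman et al. (2023) characterize online learnability from sets of acceptable labels, without computational bounds. Assumption 1(2) is a metric analogue of the ambiguity degree of Cour et al. (2011). List-decodable regression (Karmalkar et al., 2019) tolerates a majority of wrong labels, but requires anti-concentrated covariates. Theorem 1 makes no distributional assumption, which matters because the learner's own behavior determines the prefixes it sees.

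**Techniques.** Multiplying alternative linear constraints and then linearizing appears in Vidal et al. (2005) and Arora and Ge (2011), who use it to recover parameters. Rank-one updates with a determinant potential go back to Shor (1970) and appear in the second-order perceptron (Cesa-Bianchi et al., 2005). Prediction from a quadratic form on polynomials is related to Marx et al. (2021). The smallest-ball rule adapts the metric median of Nemirovski and Yudin, as presented by Hsu and Sabato (2016). To our knowledge, the decoder, the weighted product (3), and the resulting guarantee under misspecification are new.

## Appendix B. Proofs for the Polynomial-Time Algorithm

We first relate stopped rollouts to whole responses. We then analyze the decoder and a single cut, and finally count the updates.

### B.1 From Tokens to Responses

**Lemma 1 (Stopped rollouts).** *Let $\pi,\pi'$ be policies and let $r(s)\ge\mathrm{Hel}(\pi(\cdot|s),\pi'(\cdot|s))$. Draw $(x,y)\sim P_\pi$. Let $\nu$ be the first $t$ with $\pi'(y_{\le t}|x)/\pi(y_{\le t}|x)\notin[\frac14,4]$, or $H$ if there is none. Put $\lambda=\mathbb E[1\wedge\sum_{t\le\nu}r(s_t)^2]$. Then:*

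1. $\mathbb E[1\wedge\sum_{t\le H}r(s_t)^2]\le97\lambda$.
2. $\mathrm{TV}(P_\pi,P_{\pi'})\le11\sqrt\lambda$.
3. *For any function $\delta$ of prefixes, $\mathbb E[1\wedge\sum_{t\le\nu}\delta(s_t)^2]\le4\,\mathbb E_{P_{\pi'}}[1\wedge\sum_{t\le H}\delta(s_t)^2]$.*

*Proof.* Let $W_t=\sqrt{\pi'(y_{\le t}|x)/\pi(y_{\le t}|x)}$, with $W_0=1$. Let $\zeta_t=\sqrt{\pi'(y_t|s_t)/\pi(y_t|s_t)}$, so that $W_t=W_{t-1}\zeta_t$. By the definition of Hellinger distance,

$$0\le\mathbb E[1-\zeta_t\mid s_t]\le r(s_t)^2,\qquad\mathbb E[(1-\zeta_t)^2\mid s_t]\le2r(s_t)^2.$$

Let $\chi_t$ indicate that $t\le\nu$ and $\sum_{j\le t}r(s_j)^2\le1$. It is determined by $s_t$, and $W_{t-1}\le2$ when $\chi_t=1$. The sum $Z=\sum_t\chi_tr(s_t)^2$ satisfies $Z\le1$ and $\mathbb EZ\le\lambda$.

Split $U=\sum_t\chi_t(W_t-W_{t-1})$ into its martingale and predictable parts. The first has second moment at most $8\lambda$. The second has absolute value at most $2Z$, hence second moment at most $4\lambda$. Thus $\mathbb EU^2\le24\lambda$.

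The event $F=\{\sum_{t\le\nu}r(s_t)^2\le1\}$ has $\Pr(F^c)\le\lambda$. On $F$ we have $U=W_\nu-1$. If also $\nu<H$, then $|U|\ge1/2$.

The stopped and full clipped sums can differ only on $F\cap\{\nu<H\}$. This event has probability at most $4\mathbb EU^2\le96\lambda$, which proves part 1.

On $F$ we have $(1-W_H^2)_+\le2|U|$, whether $\nu<H$ or $\nu=H$. Therefore

$$\mathrm{TV}(P_\pi,P_{\pi'})=\mathbb E(1-W_H^2)_+\le\lambda+2\sqrt{24\lambda}\le11\sqrt\lambda.$$

For part 3, write the clipped sum as the sum of its increments. The increment at $t$ is a nonnegative function of $s_t$. When $t\le\nu$, we have $\pi(y_{<t}|x)\le4\pi'(y_{<t}|x)$. Change measure in each term and sum. ∎

Let $\pi_j$ be the student in round $j$. On that round's rollout, put $\ell_j(\pi)=1\wedge\sum_{t\le\nu}\Delta(\pi,s_t)^2$. Applying Lemma 1 conditionally on earlier rounds gives, for every fixed $\pi$,

$$\mathbb E L(\pi_j)\le97\,\mathbb E\ell_j(\pi_j),\qquad\mathbb E\ell_j(\pi)\le4\sup_\rho L(\pi;\pi_\rho).\tag{5}$$

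We will also use the following inequality. If $\beta_t\ge0$ are fixed and each event $E_t$ has probability at least $\gamma$, then

$$\mathbb E\Big[1\wedge\sum_t\beta_t\mathbf 1_{E_t}\Big]\ge\mathbb E\,\frac{\sum_t\beta_t\mathbf 1_{E_t}}{\max(1,\sum_t\beta_t)}\ge\gamma\Big(1\wedge\sum_t\beta_t\Big).\tag{6}$$

### B.2 Decoding without the Teachers

Let $\mathbf m(\theta)\in\mathbb R^N$ be the vector of monomials of $\theta$, and put $\Lambda_Q(\theta)=\mathbf m(\theta)^\top Q^{-1}\mathbf m(\theta)$. By Cauchy–Schwarz,

$$p(\theta)^2\le\Lambda_Q(\theta)\,Q(p).\tag{7}$$

**Lemma 2 (Decoding).** *Suppose $\Lambda_Q(\theta)\le1$ for some $\|\theta\|_2\le1$. Let $z$ be the logits of $\pi_Q$ at a prefix $s$. For every set $A$ of between $1$ and $C$ vectors, there is a plausible pattern $w\in G^T$ with*

$$\min_{b\in A}\|w-b_T\|\ge\tfrac13\min_{b\in A}\|z-b\|.$$

*Proof.* Let $\bar u$ be $u_\theta(s)$ rounded to the grid. Every restriction of $\bar u$ to at most $C$ coordinates is plausible. Indeed, each factor of a test has $|\bar u_v-b|\ge h$ and $|u_\theta(s)_v-\bar u_v|\le h/2$, so its value at $u_\theta(s)$ is at least $1/2$. By (7), $Q(q_s)\ge q_s(\theta)^2\ge4^{-D}$.

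Write $A=\{b_1,\dots,b_k\}$. Let $\beta$ be the maximum of $\min_i\|w-(b_i)_T\|$ over plausible patterns. We must show that $\min_i\|z-b_i\|\le3\beta$.

*Some candidate is close to $\bar u$.* For each $i$, choose a coordinate $v_i$ attaining $\|\bar u-b_i\|$. The restriction of $\bar u$ to these coordinates is plausible, so $\|\bar u-b_i\|\le\beta$ for some $i$. Relabel so that $i=1$.

Let $S=\{v_2,\dots,v_k\}$, and let $z'$ be the candidate generated by $\bar u_S$. Fix $v\notin S$. A plausible extension of $\bar u_S$ to $v$ exists, namely by $\bar u_v$, so $(\bar u_S,z'_v)$ is plausible. It is therefore within $\beta$ of some $b_i$ on $S\cup\{v\}$.

This $b_i$ satisfies $\|\bar u-b_i\|\le\beta$. For $i=1$ we showed this above, and for $i\ge2$ it holds because $v_i\in S$. Hence $|z'_v-\bar u_v|\le2\beta$. As $v$ was arbitrary, $\|z'-\bar u\|\le2\beta$, and so $e(z)\le e(z')\le2\beta$.

*The chosen candidate is close to $A$.* Let $T$ consist of one coordinate attaining $\|z-b_i\|$ for each $i$. Some plausible $w\in G^T$ is within $2\beta$ of $z_T$, and $w$ is within $\beta$ of some $(b_i)_T$. For this $i$,

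$$\|z-b_i\|=\|z_T-(b_i)_T\|\le3\beta.\qquad∎$$

It follows that **the algorithm inflates only if $\Lambda_Q(\theta)>1$ for every $\|\theta\|_2\le1$**. To see this, suppose $\Lambda_Q(\theta)\le1$. In step 3, every $b\in A$ has $\|z-b\|^2\ge r^2/2$. Lemma 2 then gives a plausible pattern at distance at least $r/(3\sqrt2)>r/5$. If $A$ is empty, any restriction of $\bar u$ to at most $C$ coordinates qualifies.

### B.3 The Effect of One Cut

Fix a comparator $\|\theta\|_2\le1$. Define the *damage* of a cut with polynomial $p$ to be $1\wedge4^Dp(\theta)^2$. Let $K_0=25\cdot36^D$.

**Lemma 3 (Damage).** *A cut at prefix $s$ has damage at most $K_0\,\delta^2/r^2$, where $\delta=\bar\Delta(\pi_\theta,s)$ and $r=\bar\Delta(\pi_Q,s)$.*

*Proof.* Damage is at most one, so assume $\delta\le r/5$. The teacher attaining $\bar\Delta(\pi_\theta,s)$ has cost at most $\delta^2\le r^2/2$. Its rounded logits are therefore some $b_j\in A$. With $u=u_\theta(s)$, we have $\|u-b_j\|\le\delta\le g_1$.

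The $j$th ratio in (3) has absolute value at most $\delta/g_j$. For $i\ne j$, the triangle inequality through $b_j$ and $w$ gives

$$|u_{v_i}-b_{i,v_i}|\le\delta+g_j+g_i\le3\max(g_i,g_j).$$

So the $i$th ratio has absolute value at most $3$ if $i>j$, and at most $3g_j/g_1$ if $i<j$. The exponents satisfy $\sum_{i<j}m_i\le m_j$. Hence

$$|p(\theta)|=|q(u)|\le3^D\Big(\frac{\delta}{g_j}\Big)^{m_j}\Big(\frac{g_j}{g_1}\Big)^{m_j}\le3^D\frac{\delta}{g_1}\le5\cdot3^D\frac{\delta}{r}.\qquad∎$$

### B.4 Counting Updates

**Lemma 4 (Number of updates).** *Let $\Gamma$ be the total damage over $n$ rounds. The total number of cuts and inflations is at most*

$$8N(1+2\Gamma)+N\log_2X,\qquad X=1+2n\big(4\sqrt d\,B/h\big)^{2D}.$$

*Proof.* Let there be $n_{\rm cut}$ cuts and $n_{\rm inf}$ inflations. Consider $\Psi=\log(1+\Lambda_Q(\theta))\ge0$. Every monomial of $\theta$ has absolute value at most one, so initially $\Lambda_Q(\theta)\le1$ and $\Psi\le1$.

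At a cut, $Q(p)\ge4^{-D}$, because (3) is a test for a plausible pattern. By (7), $\Lambda_Q(\theta)$ increases by

$$p(\theta)^2/\alpha\le2\min\{\Lambda_Q(\theta),\,4^Dp(\theta)^2\}.$$

Thus $\Psi$ increases by at most twice the damage. At an inflation, $\Lambda_Q(\theta)$ exceeds one and is halved, so $\Psi$ decreases by at least $\log(4/3)>1/4$. Therefore $n_{\rm inf}\le4(1+2\Gamma)$.

A cut multiplies $\det Q^{-1}$ by $1+Q(p)/\alpha\ge2$, and an inflation divides it by $2^N$. At the end,

$$\det Q^{-1}\ge N^{-N}2^{\,n_{\rm cut}-Nn_{\rm inf}}.$$

Each factor of $p$ has coefficient $\ell_1$ norm at most $2\sqrt d\,B/h$. This norm is submultiplicative, so $\|p\|_2\le(2\sqrt d\,B/h)^D$. The trace of $Q^{-1}$ starts at one, grows by at most $2\cdot4^D\|p\|_2^2$ per cut, and decreases at inflations. It is therefore at most $X$.

The AM–GM inequality gives $\det Q^{-1}\le(X/N)^N$. Hence $n_{\rm cut}\le Nn_{\rm inf}+N\log_2X$, and adding $n_{\rm inf}$ completes the proof. ∎

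**Theorem 1 (full version).**

*(a) The algorithm of Section 3 satisfies $\mathbb EL(\hat\pi)\le\varepsilon_n$ with $K_C=2^{O(D)}$.*

*(b) Suppose some head has $\Delta(\pi_\theta,s)=0$ at every prefix. Run the algorithm with $D=C$, all $m_i=1$, and $h_0=(400B^2Hn)^{-C/2}$. Then*

$$\mathbb EL(\hat\pi)=O\!\left(C^2\binom{d+C}{C}\frac{\log(2dBHn)}{n}\right).$$

*For fixed $C$, both versions take time polynomial in $d,|\mathcal V|,B,H,n$ and the bit length of the inputs.*

*Proof.* Let $\bar\ell_j$ be $\ell_j$ with $\bar\Delta$ in place of $\Delta$. Since $|\Delta-\bar\Delta|\le h$ and $Hh^2\le1/n$,

$$\ell_j\le2\bar\ell_j+2/n,\qquad\bar\ell_j\le2\ell_j+2/n.\tag{8}$$

Given its rollout, round $j$ makes an update with probability exactly $\bar\ell_j(\pi_j)$. Lemmas 2 and 4 apply to both versions, so

$$\sum_j\mathbb E\bar\ell_j(\pi_j)\le8N(1+2\,\mathbb E\Gamma)+N\log_2X.\tag{9}$$

(a) Position $t$ is selected with probability at most $r_t^2$. By Lemma 3, the expected damage in round $j$, given its rollout, is at most $K_0\sum_{t\le\nu}\bar\Delta(\pi_\theta,s_t)^2$. It is also at most one, so it is at most $K_0\bar\ell_j(\pi_\theta)$. By (5) and (8),

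$$\mathbb E\Gamma\le K_0\Big(8n\sup_\rho L(\pi_\theta;\pi_\rho)+2\Big),\qquad \mathbb EL(\hat\pi)\le\frac{194}{n}\Big(1+\sum_j\mathbb E\bar\ell_j(\pi_j)\Big).$$

Combine these with (9), use $\log X=O(D\log(2dBHn))$, and take the infimum over $\theta$.

(b) At every cut, some $b_j\in A$ is within $h$ of $u_\theta(s)$. Every other numerator in (3) is at most $2B$ in absolute value, and $r/5\le g_1\le2B$. Thus $|p(\theta)|\le h(2B)^{C-1}/g_1^C$.

Since $1\wedge a\le a^{1/C}$, the damage is at most $400B^2h^{2/C}/r^2$. Summing over positions and rounds gives $\mathbb E\Gamma\le400B^2Hn\,h^{2/C}\le1$. Conclude as in (a), now with $\log X=O(C^2\log(2dBHn))$.

*Running time.* There are at most $(1+|\mathcal V||G|)^C$ patterns and at most $(1+C|G|)^D$ tests per pattern. For fixed $C$, both $|G|$ and $N$ are polynomial. The matrix $Q^{-1}$ is a sum of $I/N$ and at most $n$ matrices $pp^\top$, each scaled by a power of two. The exponents are polynomially bounded because $4^{-D}\le Q(p)\le2^nN\|p\|_2^2$ at each cut. Its entries therefore have polynomial bit length. ∎

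## Appendix C. Proofs of the Reward Guarantees

### C.1 Proof of Theorem 2

Assumption 1(1) gives $\mathrm{OPT}\le\eta^2$. Fix an output $\pi=\pi_Q$ with logits $z(s)$. It depends on prefixes only through their features, so under $P_\pi$ the response $y$ is independent of $\xi$ given $x^\circ$. Put

$$e_t=\|z(s_t)-u_{\theta^\star}(s_t)\|,\qquad\eta_t=\|u_{\theta^\star}(s_t)-a_{\rho^\star(s_t)}(s_t)\|.$$

Both $z(s_t)$ and $e_t$ are determined by $(x^\circ,y)$.

Let $E_t$ be the event that every teacher other than $\rho^\star(s_t)$ is farther than $\sigma$ from $z(s_t)$. By Assumption 1(2), $\Pr(E_t\mid x^\circ,y)\ge\gamma$. On $E_t$, either $\Delta(\pi,s_t)>\sigma$, or the nearest teacher is the reliable one and $e_t\le\Delta(\pi,s_t)+\eta_t$. In both cases,

$$(e_t\wedge\sigma)^2\,\mathbf 1_{E_t}\le2\Delta(\pi,s_t)^2+2\eta_t^2.$$

Apply (6) conditionally on $(x^\circ,y)$. Since $e_t\wedge\sigma\ge\sigma(e_t\wedge1)$,

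$$\gamma\sigma^2\,\mathbb E\Big[1\wedge\sum_te_t^2\Big]\le\gamma\,\mathbb E\Big[1\wedge\sum_t(e_t\wedge\sigma)^2\Big]\le2L(\pi)+2\eta^2.$$

Lemma 1(2), with $\pi'=\pi_{\theta^\star}$, bounds the total variation distance by $11\sqrt{2(L(\pi)+\eta^2)/(\gamma\sigma^2)}$. Jensen's inequality and Theorem 1 finish the proof. ∎

### C.2 Failure of Score-Based Routing

The routers of Wei et al. use as their target the arithmetic mixture of teachers with softmax weights on the scores. At every temperature, the teacher with the higher score has weight at least $1/2$. The target and the sampled prefixes are held fixed when differentiating.

Let the student have logit $u$ and probability $p$ for token $1$. The derivative of its reverse KL to a target with logit $a$ is $p(1-p)(u-a)$.

The Hellinger distance between two Bernoulli laws increases with the difference of their angles $\arctan(e^{u/2})$. At $p=3/4$, the student's angle is $60^\circ$. The unreliable teacher's angle lies in $(31.2^\circ,45^\circ]$, and the reliable teacher's exceeds $88.9^\circ$. So the unreliable teacher is strictly closer. In the entropy example, it has strictly smaller entropy.

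In either example, the unreliable teacher thus has weight at least $1/2$ for $p$ near $3/4$, and it gives token $1$ probability at most $1/2$. Every target then gives token $1$ probability less than $3/4$. The flow decreases $u$ in a neighborhood of $p=3/4$, so it cannot cross this value from $p=1/2$. The reward $p^H$ stays below $(3/4)^H$. ∎

### C.3 Proof of Theorem 3

Fix $\pi$, and let $\rho$ attain the minimum in (1). Under $P_{\pi_\rho}$, put $c_t=c_{\rho(s_t)}(s_t)$ and $\kappa=\mathbb E[1\wedge\sum_tc_t]$. Let $\chi_t$ indicate that $\sum_{j\le t}c_j\le1$. Since $\chi_t$ is determined by $s_t$, (4) gives

$$\mathbb E\sum_t\chi_t\big(f(s_t)-f(s_{t+1})\big)\le\mathbb E\sum_t\chi_tc_t\le\kappa.$$

The sum on the left telescopes to $f(x)-f(s_{t'+1})$, where $t'$ is the last index with $\chi_{t'}=1$. Also $R(x,y)\ge f(s_{t'+1})-\mathbf 1\{t'<H\}$, and $\Pr(t'<H)\le\kappa$. Hence $J(\pi_\rho)\ge\mathbb Ef(x)-2\kappa$.

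Because $c_t\le\Delta(\pi,s_t)^2$, we have $\kappa\le L(\pi)+\mathrm{TV}(P_\pi,P_{\pi_\rho})$. By (2),

$$J(\pi)\ge\mathbb Ef(x)-2L(\pi)-33\sqrt{L(\pi)}\ge\mathbb Ef(x)-35\sqrt{L(\pi)}.$$

Apply Jensen's inequality and Theorem 1. ∎

## Appendix D. Proof for General Student Classes

In round $j$, let $\mu_j(\pi)\propto\exp(-\sum_{j'<j}\ell_{j'}(\pi))$ on $\Pi$. At prefix $s$, view $\mu_j$ as a measure on the points $\pi(\cdot|s)$. Among closed balls centered at these points and having mass at least $1/(C+1)$, take one of least radius $\varrho$. Its center $z$ is the prediction $\pi_j(\cdot|s)$. Roll out $\pi_j$ and stop as in step 1 of Section 3. Output the student of a uniformly random round.

Let $r=\Delta(\pi_j,s)$. We claim that

$$\mu_j\big\{\pi:\Delta(\pi,s)^2\ge r^2/18\big\}\ge\frac1{C+1}.\tag{10}$$

Let $A$ be the set of teacher distributions of cost at most $r^2/2$, and put $g=r/\sqrt{18}$. Every point of $A$ is at distance at least $3g$ from $z$. It suffices to find mass $1/(C+1)$ at distance at least $g$ from all of $A$.

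If $\varrho\le2g$, the chosen ball provides it. If $\varrho>2g$, every open ball of radius $g$ around a point of $A$ has mass less than $1/(C+1)$. Otherwise, any class point in that ball would be a center with radius at most $2g$. The complement of these at most $C$ balls then has the required mass. This proves (10).

Applying (6) with $\pi\sim\mu_j$ gives $\ell_j(\pi_j)\le18(C+1)\,\mathbb E_{\pi\sim\mu_j}\ell_j(\pi)$.

Since $e^{-a}\le1-a/2$ on $[0,1]$, round $j$ multiplies the total unnormalized weight by at most $\exp(-\frac12\mathbb E_{\mu_j}\ell_j)$. Comparing with the weight of any $\pi^\dagger\in\Pi$,

$$\sum_j\mathbb E_{\pi\sim\mu_j}\ell_j(\pi)\le2\sum_j\ell_j(\pi^\dagger)+2\log|\Pi|.$$

Together with (5), this proves Theorem 4. ∎

## Appendix E. Proofs of the Lower Bounds

Throughout, $\mathcal V=\{0,1\}$ and $v_0=0$. "The feature" at $s$ means $\phi(s,1)$, and $\mathbf e_j$ is a standard basis vector.

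**Parts (a) and (b).** Given triples from $[d]$, it is NP-complete to decide whether some $\omega\in\{\pm1\}^d$ is nonconstant on every triple (Schaefer, 1978).

Use one prompt and put $b=\lceil\log(100d)\rceil$. The teachers have logits $b$ and $-b$ everywhere. Position $j\le d$ has feature $b\sqrt d\,\mathbf e_j$. Each triple $\{i,j,k\}$ has a further position with feature $b\sqrt d\,(\mathbf e_i+\mathbf e_j+\mathbf e_k)$. If $\omega$ is a solution, the head $\omega/\sqrt d$ has logit $\pm b$ everywhere. It is thus a routed teacher, and $\mathrm{OPT}=0$.

Conversely, suppose $L(\pi_\theta)<1/4$. Mismatches do not depend on the response, so each is below $1/2$. Let $\omega_j$ be the sign of $\theta_j$. Then $|\sqrt d\,\theta_j-\omega_j|<1/2$ for every $j$, and $\sqrt d\,|\theta_i+\theta_j+\theta_k|<3/2$ for every triple. Hence $|\omega_i+\omega_j+\omega_k|<3$, so $\omega$ is a solution. Markov's inequality now gives (a).

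For (b), reward a response exactly when its first $d$ tokens encode a solution. The head $\omega/\sqrt d$ has reward at least $1-de^{-b}\ge0.99$. An algorithm achieving expected reward $0.01$ would sample a solution with constant probability.

**Part (c).** We use the assumption of Daniely and Vardi (2021). For every constant $a'>1$, there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Given $d^{a'}$ independent uniform ordered $k$-tuples $S$ of distinct indices, no polynomial-time algorithm distinguishes the bits $P(\omega_S)$, for uniform $\omega\in\{0,1\}^d$, from uniform bits with advantage above $1/3$.

Take $a'=a+1$, $C=2^k$ and $H=1$. A prompt is a tuple $S$, with feature $\sqrt d\sum_{j=1}^k2^j\mathbf e_{S_j}$. Encode $z\in\{0,1\}^k$ by the even integer $\sum_j2^jz_j$. The teachers' logits list the encodings of all $z$ with $P(z)=P(\omega_S)$, in a fixed order and padded by repetition. The head $\omega/\sqrt d$ outputs the encoding of $\omega_S$, so $\mathrm{OPT}=0$.

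A distinguisher can simulate $d^a$ rounds from its tuples and bits. It then evaluates the student on an unused tuple, rounds the logit to the nearest encoding, and applies $P$. For pseudorandom bits, this predicts the tuple's bit whenever $\Delta<1$, hence with probability at least $0.9$. For uniform bits, it succeeds with probability $1/2$. The advantage exceeds $1/3$, a contradiction.

**Part (d).** Let prompts be uniform on a set of size $2^d$. At position $j\le d$, the feature is $d^{3/2}\mathbf e_j$ and the teachers have logits $\pm d$. At position $d+1$, the feature is zero.

In the *null instance*, both teachers' logit at the last position is a uniform sign, drawn independently for each prefix. For $\omega\in\{0,1\}^d$, instance $\omega$ changes this logit to zero whenever $y_{\le d}=\omega$. There, the head $(2\omega-\mathbf 1)/\sqrt d$ has nonzero mismatch only if its response departs from $\omega$. Its loss is at most $de^{-d}$.

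In the null instance, the test prompt is unseen with probability at least $1-n2^{-d}$. The final sign is then independent of the student's logit, so the expected clipped loss is at least $1/2$.

Now draw $\omega$ uniformly and couple the two instances. The training and test rollouts, with their feedback, agree unless one of these $n+1$ responses begins with $\omega$. This has probability at most $(n+1)2^{-d}$. On average over $\omega$ and the signs,

$$\mathbb EL(\hat\pi)\ge\tfrac12\big(1-n2^{-d}\big)-(n+1)2^{-d}\ge\tfrac14,$$

so some instance satisfies the claimed bound. ∎
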